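# Scout-OMD: The Exact Price of Hypergradient Transport in Decision-Focused Learning under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online decision-focused learning, a hypergradient that arrives late refers to parameters the learner has already left. Updating it exactly requires solving an old inner problem again. Transport methods try to avoid this cost by using cached information. We determine, up to universal constants, what caching and re-solving can achieve for stochastic convex losses.

Let $\sigma$ be the queue length and $\Gamma$ the normalized sensitivity of the hypergradient. Suppose the learner may perform $r$ re-solves of relative accuracy $\epsilon$ every $\sigma$ rounds. With exact recorded gradients, the minimax regret exceeds the full-information rate $\sqrt T+\sigma$ by a worst-case factor of order
$$1+\Big[\Gamma\big(\tfrac1{r+1}+\epsilon\big)^2\Big]^{1/3}.$$
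Cached inner solutions, adjoints and derivatives of every order do not improve this factor. Of order $\sqrt\Gamma$ re-solves of accuracy $1/\sqrt\Gamma$ are necessary and sufficient to remove it, however long the queue. We give the full minimax regret for every horizon, and the minimax tracking error for drifting strongly convex objectives. One algorithm, **Scout-OMD**, attains both.

## 1 Introduction

Decision-focused learning trains a predictor through the optimization problem that consumes its forecasts [2]. Each gradient therefore costs an inner solve. When outcomes are delayed, that solve was performed at parameters that are out of date by the time the gradient can be formed.

Amoh, Parker and Marrero [1] argue that the sensitivity of the inner solution magnifies the cost of this delay, and call the effect *staleness amplification*. Their algorithm, IGT-OMD, moves old hypergradients to new parameters while keeping the inner solution and adjoint frozen. Their regret bound has the $\sqrt{\sigma T}$ form of single-level delay theory, and their lower bound does not involve the delay. Three questions remain. Is amplification unavoidable? Can transport remove it without re-solving? Do delay and solver error interact?

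**What caching cannot do.** Amplification is unavoidable for a learner that never re-solves. In normalized units, the delay then costs $\sigma+\min\{\sqrt{\sigma T},\sigma\Gamma^{1/3}\}$, compared with $\sigma$ under full information. This holds even if each round caches its entire loss near the played point, and near any fixed number of other points chosen in advance.

**What a few re-solves can do.** Scout-OMD uses re-solves to decide *where to play next*. Its mirror-descent step uses only gradients recorded at the points it then plays. As a result, a small number of crude re-solves can serve an arbitrarily long queue, and their bias never produces linear regret.

**Contributions.**

1. *Algorithm.* Scout-OMD handles every re-solve budget and accuracy, and every oblivious delay sequence with bounded queue (Section 3).
2. *Stationary analysis.* We prove upper and lower regret bounds that match in all parameters, with no logarithmic gap (Theorems 1 and 2).
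3. *Drift analysis.* We do the same for tracking, where amplification is paid at a constant rate per round (Theorem 3).
4. *Bilevel realization.* The lower bounds hold for bilevel problems whose inner solutions are visible immediately and whose outer losses are revealed in full (Proposition 1).

### 1.1 Related Work

Table 1 compares the closest results.

**Table 1.** Guarantees with unit Lipschitz constant and radius, and exact recorded gradients.

| Category | Guarantee | Re-solves | Matching lower bound |
|---|---|---|---|
| Adversarial delayed learning [3, 4, 5] | regret $\sqrt{\sigma T}$ | do not help | for adversarial losses |
| IGT-OMD [1] | regret $\sqrt{\sigma T}$ | none | no |
| Mini-batching [6] | regret $\sqrt T+\sigma(1+\Gamma)$ | none | no |
| Delayed stochastic optimization [7, 8] | error of the final output | none | for gradient oracles [7] |
| **This paper** | regret and tracking error | any number and accuracy | yes, also against caches |

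Woodworth et al. [7] determine the optimal final error with stale gradients. The stationary case of our result with no re-solves and no caches can be assembled from their work and anytime acceleration [9]. The new content is the joint dependence on the number and accuracy of re-solves, its validity against caches, and the law under drift. Our caches cover Taylor-based delay compensation [20] as well as frozen adjoints.

Jin et al. [14] give upper trade-offs between batch and sample queries for finite sums. A sample query in their model reveals a whole component function. Tracking without feedback delay is studied in [18, 19], and the connection between delay and optimism in [21].

Our algorithm builds on the SVRG correction [10], its accelerated forms [11, 12], and the use of a stochastic inner loop inside an extragradient step [13]. Our hard instances adapt Nemirovski's ordered maximum [15], its smoothed version [7], and the direct sums of [16]. Robustness of such maxima to ball queries was shown in [17].

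## 2 Problem Formulation

### 2.1 Online Bilevel Learning with Delayed Records

Let $\Theta$ be the Euclidean ball of radius $R$ about the origin of $\mathbb R^p$. In round $t$ the learner plays $\theta_t\in\Theta$. The data $\xi_t$ of that round define an inner solution and a loss:
$$w^*(\theta;\xi_t)=\arg\min_w\mathcal L_{\rm model}(w;\theta,\xi_t),\qquad f_t(\theta)=\mathcal L_{\rm true}(w^*(\theta;\xi_t);\theta,\xi_t).$$
Put $F_t=\mathbb Ef_t$ and $P_t=F_t+\psi$, where $\psi(\theta)=\frac\mu2\|\theta\|^2$ is a known ridge term with $\mu\ge0$. The decision regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\Big[P_t(\theta_t)-\min_\Theta P_t\Big].$$

The *record* of round $s$ arrives at the end of round $s+d_s$. It contains a vector within distance $\delta_0$ of $\nabla f_s(\theta_s)$. The error $\delta_0$ corresponds to $C_0\epsilon_{\rm inner}$ in [1]. The queue is $Q_t=\{s\le t:s+d_s>t\}$, and $\sigma$ is a known bound on its length.

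### 2.2 Re-solves and Caches

A **re-solve** takes an arrived round $s$ and a point $\theta\in\Theta$. It immediately returns a vector within distance $\delta$ of $\nabla f_s(\theta)$. Re-solves take place at the ends of rounds and may be chosen adaptively. Divide time into consecutive *windows* of $\sigma$ rounds. The learner may use at most $r\ge0$ re-solves per window. Write
$$m=\min\{r+1,\sigma\},\qquad \Gamma=LR/G,$$
where $G$ and $L$ are the Lipschitz and smoothness constants of the losses. Inner sensitivity enters through $L$. For example, the optimal value of a linear program regularized by $\frac{\mu_w}2\|w\|^2$ is $1/\mu_w$-smooth in its cost vector.

Our algorithm uses only records and re-solves. The lower bounds allow more. With a **$\varrho$-cache**, the record of round $s$ also contains $f_s$ *exactly* on the balls of radius $\varrho$ around $\theta_s$ and around $M$ further points of $\Theta$ named in round $s$. The number $M$ is arbitrary, provided it does not depend on $p$.

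## 3 Scout-OMD Algorithm

### 3.1 Building Blocks

**Transport by sampling.** Suppose $h$ averages many gradients recorded at an anchor $x$. One re-solve gives the estimate $h+\nabla f_s(y)-\nabla f_s(x)$ of the mean gradient at another point $y$. A single record thus transports the whole batch.

**Scouting.** Feeding these estimates directly to the optimizer would accumulate their bias. Instead, we use them to construct a cloud of points whose *average* gradient they predict. The learner then plays the cloud and measures that average.

### 3.2 Per-Epoch Procedure

The state consists of an anchor $x$ and a center $c$, both initially $0$. An epoch lasts $5\sigma$ rounds. Its parameters are $\alpha\in(0,\frac12]$, $\eta>0$ and a cloud size $n\in\{1,m\}$.

**Algorithm 1: one epoch of Scout-OMD.**

**Phase 1: Collect.** Play $x$ for $3\sigma$ rounds. At least $2\sigma$ of these rounds have now arrived. List them by round index. Let $h$ be the mean recorded gradient of the first $\sigma$, and let $s_1<\dots<s_\sigma$ be the next $\sigma$.

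**Phase 2: Scout.** For $i=1,\dots,n$, set
$$z_i=\arg\min_{z\in\Theta}\Big\{\frac1n\Big\langle ih+\sum_{j<i}\Delta_j,\,z\Big\rangle+\frac in\psi(z)+\Big(1+\frac in\Big)\frac{\|z-c\|^2}{8\eta}\Big\},\qquad y_i=(1-\alpha)x+\alpha z_i .$$
If $i<n$, re-solve round $s_i$ at $y_i$. Let $\Delta_i$ be the answer minus the recorded gradient of round $s_i$.

**Phase 3: Play and update.** For $2\sigma$ rounds, play independent uniform draws from $y_1,\dots,y_n$. Let $g$ be the mean recorded gradient of the $\sigma$ earliest of these rounds that have arrived. Set
$$c^+=\arg\min_{z\in\Theta}\Big\{\langle g,z\rangle+\psi(z)+\frac{\|z-c\|^2}{2\eta}\Big\},\qquad x^+=\frac1n\sum_{i=1}^ny_i .$$

### 3.3 Cost and Memory Analysis

An epoch uses $n-1\le r$ re-solves. Each minimization is a projection onto a ball, so the remaining work is $O(p)$ per round on average. The algorithm stores $O(\sigma)$ vectors and the data of $O(\sigma)$ rounds.

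## 4 Theoretical Analysis

Proofs are in Appendix A. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $C$ denotes a universal constant.

### 4.1 Assumptions

- **(A1)** The losses $f_t$ are independent. Each is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R^p$.
- **(A2)** The delays are fixed in advance, and $|Q_t|\le\sigma$ for all $t$, where $1\le\sigma\le T$.
- **(A3)** The errors satisfy $0\le\delta_0\le\delta\le G$. The error in a gradient of $f_s$ may depend arbitrarily on $f_1,\dots,f_s$ and on the points queried so far.

In the **stationary regime**, the losses are identically distributed and $\mu=0$.

In the **drifting regime**, $\mu>0$, $R=G/\mu$, and $\sup_\Theta\|\nabla F_{t+1}-\nabla F_t\|\le\nu$, where $0<\nu\sigma\le G$. This radius contains every unconstrained minimizer of $P_t$.

Let $\mathrm{Reg}^*_T$ be the minimax regret over randomized learners, maximized over the dimension.

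### 4.2 Regret of Scout-OMD

We first ask what a given re-solve budget can achieve. Define
$$\mathcal A_{\rm st}(G',L')=\min\Big\{G'\sqrt{\sigma T},\ \sigma\,(G'^2L'R)^{1/3}\Big\}.$$

**Theorem 1 (Regret with limited, inexact re-solves).** *In the stationary regime, Scout-OMD with the schedule (8) satisfies*
$$\mathrm{Reg}_T\lesssim R\Big[G\sqrt T+G\sigma+\delta_0T+\underbrace{\mathcal A_{\rm st}\big(G/\sqrt m,\,L/m\big)}_{\text{few re-solves}}+\underbrace{\mathcal A_{\rm st}(\delta,L)}_{\text{inexact re-solves}}\Big].\tag{1}$$

The two solver errors behave differently. The record error $\delta_0$ creates a linear floor that does not depend on the delay. The re-solve error $\delta$ creates no floor, but it multiplies the delay. The additive separation called "inner-loop apathy" in [1] therefore holds for the first error and, by Theorem 2(b), fails for the second.

Any transport formula that is uniformly $\delta$-accurate in the sense of (A3) can serve as a re-solve. Theorem 1 thus also shows how to use frozen adjoints on problems where they happen to be accurate.

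### 4.3 Staleness Amplification Lower Bound

We next ask whether a better use of cached information can improve (1).

**Theorem 2 (Every term is necessary).** *In the stationary regime, with constant delay $\sigma$ and sufficiently large dimension, the following bounds hold for the worst-case regret of every learner.*

*(a) It is $\gtrsim R\,\mathcal A_{\rm st}(G/\sqrt m,L/m)$. This holds even with a $(G/L)$-cache, and even if each re-solve reveals the loss exactly on a ball of that radius.*

*(b) It is $\gtrsim R\,\mathcal A_{\rm st}(\delta,L)$. This holds even with a $(\delta/L)$-cache and unlimited $\delta$-accurate re-solves.*

*(c) It is $\gtrsim GR(\sqrt T+\sigma)$, even if records contain entire loss functions. With only inexact gradients, it is also $\gtrsim R\delta_0T$.*

*Hence $\mathrm{Reg}^*_T$ equals the right side of (1), up to universal constants.*

**Corollary 1 (The amplification factor).** *If $\delta_0=0$, then*
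$$\sup_{1\le\sigma\le T}\frac{\mathrm{Reg}_T^*}{GR(\sqrt T+\sigma)}\asymp1+\Big[\Gamma\Big(\frac1{r+1}+\frac\delta G\Big)^2\Big]^{1/3}.$$
*In particular, amplification is bounded exactly when $r+1\gtrsim\sqrt\Gamma$ and $\delta\lesssim G/\sqrt\Gamma$.*

Neither threshold depends on the queue length or the horizon. For very sensitive inner problems, such as weakly regularized linear programs, the first branches of the minima apply. The leading $\sqrt T$ term is then multiplied by $\sqrt{\sigma/m}+\sqrt\sigma\,\delta/G$.

### 4.4 Amplification under Drift

When the environment keeps moving, the learner must keep paying for delay. Define
$$\mathcal A_{\rm dr}(G',L')=\min\Big\{(\nu\sigma G'^2)^{1/3},\ \nu\sigma\sqrt{L'/\mu}\Big\},$$
$$\lambda=(\nu G^2)^{1/3}+\nu\sigma+\delta_0+\mathcal A_{\rm dr}\big(G/\sqrt m,\,L/m\big)+\mathcal A_{\rm dr}(\delta,L).$$

**Theorem 3 (Minimax tracking error).** *In the drifting regime, for all sufficiently large $T$,*
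$$\mathrm{Reg}_T^*\asymp T\lambda^2/\mu .$$
*Scout-OMD attains this rate with constant parameters. The lower bounds for both $\mathcal A_{\rm dr}$ terms hold even with a $(\nu\sigma/L)$-cache.*

With full information, delay costs $\nu^2\sigma^2/\mu$ per round. In the smooth branch, limited re-solving multiplies this cost by $1+L/(\mu m)$. Without re-solves, the squared queue length is multiplied by the full condition number.

### 4.5 Bilevel Realization

A bilevel learner may know more than a gradient oracle reveals. It can inspect an inner solution before the outcome arrives, and evaluate the outer loss anywhere afterwards. Neither ability changes the bounds.

**Proposition 1.** *The lower bounds involving $\mathcal A_{\rm st}$ and $\mathcal A_{\rm dr}$ hold on bilevel problems with a smooth, strongly convex inner objective, in which $\theta$ enters through a fixed bilinear term. They hold even if the learner sees the inner solution map on the cached balls immediately, and receives the entire outer loss when the round arrives.*

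In this model, the frozen re-evaluations of [1] can be computed at any parameter for free. The lower bounds with $r=0$ therefore cover that form of transport, with exact inner solves and any base optimizer on $\Theta$.

## 5 Conclusion

Staleness amplification is a minimax phenomenon, and local caching cannot remove it in the worst case. Its size is determined by the number and accuracy of fresh inner solves. Scout-OMD attains the optimal trade-off in both stationary and drifting environments.

**Limitations and Future Work.** The results are theoretical, and we report no experiments. We assume convex sample losses, oblivious delays and known problem parameters. Our constants describe the composite loss, and Proposition 1 does not bound the constants of the outer loss separately. The lower bounds need high dimension and impose no bound on third derivatives. Caches may help when the dimension is small or Hessians vary slowly.

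## Appendix A: Proofs

### A.1 Supporting Lemma: Progress in One Epoch

Fix an epoch and condition on everything before it. Let $F$ be the mean loss of its first round, and put $P=F+\psi$. Set $\omega=5\nu\sigma$, with $\omega=0$ in the stationary regime, and $\beta=\delta_0+\omega$. Throughout the epoch, $\|\nabla F_t-\nabla F\|\le\omega$ on $\Theta$.

**Lemma 1.** *For every $u\in\Theta$,*
$$\begin{aligned}
&\mathbb E\Big[\frac1n\sum_iP(y_i)-P(u)+\frac{\alpha(1+\eta\mu)}{2\eta}\|c^+-u\|^2\Big]\\
&\quad\le(1-\alpha)\big(P(x)-P(u)\big)+\frac\alpha{2\eta}\|c-u\|^2+2\alpha\beta\big(\|c-u\|+\|x-u\|\big)+C\alpha\eta(\beta^2+v),
\end{aligned}\tag{2}$$
*where*
$$v=\frac{G^2}\sigma+\delta^2\,\mathbf 1\{n>1\}+\frac{G^2}n\,\mathbf 1\{24\alpha\eta L>n\}.$$

*Proof.* **Step 1 (linearization).** Write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Since $\alpha(z_i-y_i)=(1-\alpha)(y_i-x)$, convexity gives
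$$\alpha\langle\nabla F(y_i),z_i-u\rangle\ge\alpha\big(F(y_i)-F(u)\big)+(1-\alpha)\big(F(y_i)-F(x)+D_F(x,y_i)\big).$$
Also $\psi(y_i)\le(1-\alpha)\psi(x)+\alpha\psi(z_i)$. Therefore
$$\frac1n\sum_iP(y_i)-P(u)\le(1-\alpha)\big(P(x)-P(u)\big)+\alpha S-\frac{1-\alpha}n\sum_iD_F(x,y_i),\tag{3}$$
where $S=\frac1n\sum_i[\langle\nabla F(y_i),z_i-u\rangle+\psi(z_i)-\psi(u)]$.

**Step 2 (the two updates).** Put $\Delta_i^\circ=\nabla f_{s_i}(y_i)-\nabla f_{s_i}(x)$. For the analysis only, define $\Delta_n=\Delta_n^\circ$. Let $Q(z)=\|z-c\|^2/(8\eta)$ and
$$\Psi_i(z)=Q(z)+\frac1n\sum_{j\le i}\big[\langle h+\Delta_j,z\rangle+\psi(z)+Q(z)\big].$$
The point $z_i$ minimizes the $1/(4\eta)$-strongly convex function $\Psi_i-\langle\Delta_i,\cdot\rangle/n$ over $\Theta$. Hence
$$\min_\Theta\Psi_i\ge\Psi_i(z_i)-\frac{2\eta}{n^2}\|\Delta_i\|^2
\ge\min_\Theta\Psi_{i-1}+\frac{\langle h+\Delta_i,z_i\rangle+\psi(z_i)+Q(z_i)}n-\frac{2\eta}{n^2}\|\Delta_i\|^2.$$
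Sum over $i$, using $\min\Psi_0=0$ and $\min\Psi_n\le\Psi_n(c^+)$:
$$\frac1n\sum_i\big[\langle h+\Delta_i,z_i-c^+\rangle+\psi(z_i)-\psi(c^+)\big]\le\frac{\|c^+-c\|^2}{4\eta}-\frac1n\sum_iQ(z_i)+\frac{2\eta}{n^2}\sum_i\|\Delta_i\|^2.\tag{4}$$
Let $U=\big(\|c-u\|^2-(1+\eta\mu)\|c^+-u\|^2\big)/(2\eta)$. Optimality of $c^+$ gives
$$\langle g,c^+-u\rangle+\psi(c^+)-\psi(u)\le U-\frac{\|c^+-c\|^2}{2\eta}.\tag{5}$$

**Step 3 (noise and bias).** By (A2), the selected rounds are deterministic. By (A3), $z_i$ is determined by the rounds before $s_i$. Let $\mathbb E_i$ condition on those rounds, and set $N_i=\Delta_i^\circ-\mathbb E_i\Delta_i^\circ$. These are martingale differences. Their average $\bar N$ satisfies
$$\mathbb E\|\bar N\|^2\le n^{-2}\sum_i\mathbb E\|\Delta_i^\circ\|^2,\qquad\text{and}\qquad\mathbb E\langle N_i,z_i-c\rangle=0.$$

Write $h+\Delta_i=\nabla F(y_i)+N_i+B_i$. The vector $B_i$ is the sum of $h-\nabla F(x)$, the error $\Delta_i-\Delta_i^\circ$, and a drift term of norm at most $2\omega$. The middle term has norm at most $2\delta$ and vanishes when $n=1$. Thus
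$$\mathbb E\|B_i\|^2\le Cv_0,\qquad v_0:=\beta^2+G^2/\sigma+\delta^2\mathbf 1\{n>1\}.$$
Similarly, $g=\frac1n\sum_i\nabla F(y_i)+N'+B'$, where $\mathbb EN'=0$, $\mathbb E\|N'\|^2\le G^2/\sigma$ and $\|B'\|\le\beta$.

Let $\bar B$ be the average of the $B_i$. Adding (4) and (5) gives
$$\begin{aligned}
S\le{}&U-\frac{\|c^+-c\|^2}{4\eta}-\frac1n\sum_i\frac{\|z_i-c\|^2}{8\eta}+\frac{2\eta}{n^2}\sum_i\|\Delta_i\|^2-\frac1n\sum_i\langle N_i+B_i,z_i-c\rangle\\
&+\langle\bar N+\bar B-N'-B',\,c^+-c\rangle-\langle N'+B',c-u\rangle .
\end{aligned}$$
We apply three elementary bounds:

- The inner product with $c^+-c$ is at most $\frac{\|c^+-c\|^2}{4\eta}+2\eta\|\bar N\|^2+2\eta\|\bar B-N'-B'\|^2$.
- We have $-\langle B_i,z_i-c\rangle\le4\eta\|B_i\|^2+\frac{\|z_i-c\|^2}{16\eta}$.
- We have $\|\Delta_i\|^2\le2\|\Delta_i^\circ\|^2+8\delta^2\mathbf 1\{n>1\}$.

Taking expectations,
$$\mathbb ES\le\mathbb EU+\beta\|c-u\|+C\eta v_0+\frac1n\sum_i\mathbb E\Big[\frac{6\eta}n\|\Delta_i^\circ\|^2-\frac{\|z_i-c\|^2}{16\eta}\Big].\tag{6}$$

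**Step 4 (transport variance).** If $24\alpha\eta L>n$, use $\|\Delta_i^\circ\|\le2G$. Then (3) and (6) give (2).

Otherwise, use the inequality $\|\nabla f(y)-\nabla f(x)\|^2\le2LD_f(x,y)$ for convex $L$-smooth $f$. Since $D_{F_{s_i}}(x,y_i)\le D_F(x,y_i)+2\omega\|y_i-x\|$, it yields
$$\frac{6\alpha\eta}n\,\mathbb E_i\|\Delta_i^\circ\|^2\le\frac12D_{F_{s_i}}(x,y_i)\le\frac12D_F(x,y_i)+\alpha\omega\|z_i-x\|.\tag{7}$$
The Bregman term is absorbed by (3), because $\alpha\le\frac12$. Finally,
$$\omega\|z_i-x\|\le\frac{\|z_i-c\|^2}{16\eta}+4\eta\beta^2+\beta\big(\|c-u\|+\|x-u\|\big).$$
Substituting into (6) and (3) proves (2). ∎

### A.2 Proof of Theorem 1

**Step 1 (schedule).** In epoch $k\ge1$, use
$$\begin{gathered}
V_k=k^{3/2}\Big(\frac G{\sqrt\sigma}+\delta_0\Big)+\min\Big\{\frac{k^{3/2}G}{\sqrt m},\frac{96LR}m\Big\}+\min\{k^{3/2}\delta,\,96LR\},\\
\alpha_k=\frac2{k+3},\qquad\eta_k=\frac{2(k+2)R}{V_k},\qquad
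n_k=\begin{cases}m,&k^{3/2}\delta<96LR,\\1,&\text{otherwise.}\end{cases}
\end{gathered}\tag{8}$$

Let $E_k$ be the expected average gap of the cloud in epoch $k$, and let $E_0\le2GR$ be the initial gap. By convexity, the expected gap of the next anchor is at most $E_k$.

Put $A_k=(k+2)(k+3)$. Then $(1-\alpha_k)A_k=A_{k-1}$ and $\alpha_kA_k/\eta_k=V_k/R$. Multiply (2) by $A_k$, take $u$ to be a minimizer of $F$, and sum over $k\le K$. Since $V_k$ is nondecreasing and $\Theta$ has diameter $2R$, the squared distances contribute at most $2RV_K$. Thus
$$A_KE_K\le12GR+2RV_K+8R\delta_0A_K+CR\sum_{k\le K}\frac{k^2(\delta_0^2+v_k)}{V_k}.\tag{9}$$

**Step 2 (the variance sum).** The quantity $\delta_0^2+v_k$ is a sum of at most four squares $a^2$, with $a\in\{\delta_0,G/\sqrt\sigma,\delta,G/\sqrt m\}$. We check that $V_k\ge k^{3/2}a$ whenever $a^2$ is present.

For the first three values this follows directly from (8). For the last, $\alpha_k\eta_k\le4R/V_k$, so the indicator in Lemma 1 requires $V_k<96LR/n_k$. This excludes $k^{3/2}\delta\ge96LR$. Hence $n_k=m$, and the first minimum in (8) equals $k^{3/2}G/\sqrt m$.

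If $k_*\le K$ is the last epoch in which $a^2$ is present, its contribution to the sum in (9) is at most
$$\sum_{k\le k_*}a\sqrt k\le ak_*^{3/2}\le V_K.$$
Therefore $E_K\lesssim R(G+V_K)/K^2+R\delta_0$.

**Step 3 (summing the epochs).** We have $\mathrm{Reg}_T\le5\sigma\sum_{k=0}^{K}E_k$ with $K=\lceil T/(5\sigma)\rceil\le2T/\sigma$. Comparison with an integral gives
$$\sum_{k=1}^K\min\Big\{\frac a{\sqrt k},\frac b{k^2}\Big\}\le\min\big\{2a\sqrt K,\ 3(a^2b)^{1/3}\big\}.$$
Apply this with $(a,b)=(G/\sqrt m,\,96LR/m)$ and $(\delta,\,96LR)$ to obtain the two $\mathcal A_{\rm st}$ terms. The remaining terms sum to $O(GR\sigma+GR\sqrt T+R\delta_0T)$. ∎

### A.3 Supporting Lemma: Hidden Chains

One construction serves both regimes. A window of records advances every hidden chain by one link, whereas a re-solve advances only one chain.

**Construction.** All delays equal $\sigma$. Fix integers $n,K\ge1$ and reals $b,\gamma>0$, and put $k=65K$. A *stage* consists of $K$ consecutive windows.

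For each of finitely many stages $\pi$, each label $e\in[n]$, and each $j\in\{0,\dots,k\}$, reserve a separate group of $q$ coordinates. Let $v_j^{\pi,e}$ be a uniformly random coordinate vector from that group. These vectors are independent and orthonormal. Define
$$\varphi_e(\theta)=b\max\Big\{0,\ \max_{\pi,\ 1\le j\le k}\big(\langle v_0^{\pi,e},\theta\rangle-\sqrt k\,\langle v_j^{\pi,e},\theta\rangle-j\gamma\big)\Big\},$$
$$\tilde\varphi_e(\theta)=\min_{\theta'}\Big\{\varphi_e(\theta')+\frac L2\|\theta-\theta'\|^2\Big\}.$$
We call the affine function indexed by $j$ the $j$th *link* of chain $(\pi,e)$. By standard properties of the Moreau envelope, $\tilde\varphi_e$ is convex, $L$-smooth and $2b\sqrt k$-Lipschitz, and $0\le\tilde\varphi_e\le\varphi_e$. The minimizing $\theta'$ lies within $2b\sqrt k/L$ of $\theta$.

In round $t$ of stage $\pi$, draw $e$ uniformly from $[n]$ and set
$$f_t(\theta)=\tilde\varphi_e(\theta)-b_t\langle v_0^{\pi,e},\theta\rangle,$$
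where $b_t\in[0,b]$ is deterministic. This loss is $3b\sqrt k$-Lipschitz. All links are negative at
$$\theta^\circ(a)=a\sum_e\Big(v_0^{\pi,e}+k^{-1/2}\sum_{j=1}^kv_j^{\pi,e}\Big).$$
Consequently,
$$F_t(\theta^\circ(a))=-b_ta,\qquad\|\theta^\circ(a)\|^2=2na^2.\tag{10}$$

**Lemma 2.** *Put $\tau=\gamma/(12\sqrt k)$ and suppose that*
$$\max\{2b\sqrt k/L,\ \varrho\}\le\tau.\tag{11}$$
*Let the learner have a $\varrho$-cache and at most $n$ re-solves per window, each revealing the loss on a ball of radius $\varrho$. If $q$ is large enough in terms of the parameters, then with probability at least $\frac12$, every round of every stage satisfies*
$$F_t(\theta_t)\ge-b_t\Big(2k\gamma+\frac{\|\theta_t\|}{8\sqrt n}\Big).\tag{12}$$

*Proof.* **Step 1 (levels).** Assign each chain $(\pi,e)$ a *level*. It is $0$ before stage $\pi$ and $k+1$ after it. During the stage, the level is the index of the current window within the stage, plus the number of re-solves with label $e$ already answered in the stage. It is capped at $k+1$.

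A *query* is a played point, a cache center or a re-solve point. Consider an ideal game in which the vectors $v_0^{\pi,e}$ are announced at the start of stage $\pi$. Each query in this game is answered using a truncated loss. The truncation keeps, in each chain, only the links whose index is at most the chain's level when the query was issued.

**Step 2 (hidden coordinates stay small).** Suppose a chain has level $i\le k$ in the ideal game. Then nothing received by the learner involves its vectors $v_j$ with $j\ge i$. For $i=0$ this is immediate. For $i\ge1$, every delivered record was issued in an earlier window, and every answered re-solve with this label in this stage raised the level. Answers with other labels do not involve the chain.

It follows that, for any query $\theta$ and $j\ge i$, the vector $\theta\,\mathbf 1\{\text{the level is }i\}$ is independent of $v_j$. Indeed, it can be computed without $v_j$ by running the ideal game until the level first exceeds $i$.

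A point of $\Theta$ has at most $R^2/\tau^2$ coordinates larger than $\tau$ in absolute value. Hence
$$\Pr\big(\text{the level is }i\text{ and }|\langle v_j,\theta\rangle|>\tau\big)\le\frac{R^2}{\tau^2q}.$$
The numbers of queries, chains and pairs $(i,j)$ are bounded independently of $q$. For large $q$, a union bound gives an event $\mathcal G$ of probability at least $\frac12$ on which none of these violations occurs.

**Step 3 (the games coincide).** Assume $\mathcal G$, and consider a chain of level $i\le k$. Within distance $2\tau$ of a query, its coordinates $\langle v_j,\cdot\rangle$ with $j\ge i$ have absolute value at most $3\tau=\gamma/(4\sqrt k)$.

If $i=0$, all its links are negative there. If $i\ge1$, link $i$ exceeds every later link by at least $\gamma/2$. Truncation therefore does not change $\varphi_e$ on this ball. By (11), it does not change $\tilde\varphi_e$ on the ball of radius $\varrho$. By induction, the real and ideal games have the same transcript on $\mathcal G$.

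**Step 4 (loss).** A chain reaches level $k+1$ during its own stage only if it receives more than $64K$ re-solves. A stage has at most $nK$ re-solves, so this happens for at most $n/64$ labels.

Fix any other label, and write $a_e=\langle v_0^{\pi,e},\theta_t\rangle$. The coordinate along $v_k^{\pi,e}$ is small by Step 3. Evaluating link $k$ at the Moreau minimizer gives
$$\tilde\varphi_e(\theta_t)\ge b\,(a_e-\tau-\gamma/4-k\gamma)_+\ge b_t(a_e-2k\gamma).$$
The loss for this label is thus at least $-2k\gamma b_t$.

Each exceptional label has loss at least $-b_ta_e$. By Cauchy–Schwarz, their $a_e$ sum to at most $\sqrt{n/64}\,\|\theta_t\|$. Averaging over labels proves (12). ∎

In each application below, gaps are nonnegative on the complement of $\mathcal G$. Averaging over the hidden vectors then gives a fixed hard instance for the given learner.

### A.4 Proof of Theorem 2 and Corollary 1

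**Part (c).** Take $p=1$ and $f_t(\theta)=G\xi_t\theta$. Here $\xi_t\in\{\pm1\}$ has mean $\pm\epsilon$, with a hidden uniform sign.

For $\epsilon=1$, the first $\sigma$ rounds have no information and cost $GR\sigma$ on average.

For $\epsilon\le\frac12$, the divergence between the two laws is $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$ per sample. With $\epsilon=1/(4\sqrt T)$, Pinsker's inequality bounds the total variation between the transcripts by $\frac12$. Every round then costs at least $GR\epsilon/2$ on average.

Finally, take $f_t(\theta)=\pm\delta_0\theta$ and let all records and re-solves return $0$. The average regret is $R\delta_0T$.

**Part (a).** If $r+1>\sigma$, the claimed bound is at most $GR\sqrt T$ and follows from (c). Otherwise, take $n=m=r+1$ and
$$K=\Big\lfloor\min\Big\{\frac T\sigma,\ \frac1{65}\Big(\frac\Gamma{96\sqrt n}\Big)^{2/3}\Big\}\Big\rfloor.$$
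If $K=0$, the claimed bound is $O(GR\sigma)$ and again follows from (c).

If $K\ge1$, use a single stage, and keep its loss distribution for all $T$ rounds. Set
$$b_t=b=\frac G{3\sqrt k},\qquad\gamma=\frac R{8k\sqrt n}.$$
Then $\tau=R/(96k^{3/2}\sqrt n)\ge G/L$, so (11) holds with $\varrho=G/L$. Use (10) with $a=R/\sqrt{2n}$. On $\mathcal G$, each of the first $K\sigma$ rounds has gap at least
$$\frac{bR}{\sqrt n}\Big(\frac1{\sqrt2}-\frac14-\frac18\Big)\ge\frac{bR}{4\sqrt n}.$$
Therefore $\mathrm{Reg}_T\gtrsim GR\sigma\sqrt{K/n}\gtrsim R\,\mathcal A_{\rm st}(G/\sqrt m,L/m)$.

**Part (b).** Assume $\delta>0$. Repeat the construction in (a) with $n=1$ and with $G$ replaced by $\delta$, including in $\Gamma$. All gradients now have norm at most $\delta$, so every re-solve may return $0$. These answers carry no information, and Lemma 2 applies with no re-solves. ∎

**Corollary 1.** The upper bound follows from (1). If $m<r+1$, the budget term is at most $GR\sqrt T$. For the lower bound, choose an integer $T/\sigma$ large enough that both minima take their second branch. Then take $\sigma\ge\max\{r+1,T/\sigma\}$, so that $m=r+1$ and $\sqrt T\le\sigma$. ∎

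### A.5 Proof of Theorem 3

**Step 1 (parameters).** Set $\alpha=\nu\sigma/(5\lambda)\le\frac15$ and $\eta=\alpha/\mu$. Use $n=1$ if $\lambda\ge\nu\sigma\sqrt{L/\mu}$, and $n=m$ otherwise. We claim that $\alpha v\le\lambda^2$ in Lemma 1.

Always $\alpha G^2/\sigma=\nu G^2/(5\lambda)\le\lambda^2/5$. In the first case, $24\alpha\eta L\le24/25$, so the other two terms of $v$ vanish.

In the second case, $\lambda\ge\mathcal A_{\rm dr}(\delta,L)$ forces $\lambda^3\ge\nu\sigma\delta^2$. Thus $\alpha\delta^2\le\lambda^2/5$. If $\lambda\ge\nu\sigma\sqrt{L/(\mu m)}$, the last term of $v$ vanishes. If not, then $\lambda^3\ge\nu\sigma G^2/m$, and $\alpha G^2/m\le\lambda^2/5$. This proves the claim.

**Step 2 (contraction).** Let $u$ minimize the reference objective $P$ of the epoch. Define
$$\Phi=P(x)-P(u)+(1+\alpha)\frac\mu2\|c-u\|^2.$$
Both $\|x-u\|$ and $\|c-u\|$ are at most $\sqrt{2\Phi/\mu}$. The first two terms on the right of (2) sum to at most $\Phi/(1+\alpha)\le(1-2\alpha/3)\Phi$. Since $\beta\le5\lambda$, Young's inequality bounds the whole right side by
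$$(1-\alpha/2)\Phi+C\alpha\lambda^2/\mu.\tag{13}$$
This bounds both the expected potential at $(x^+,c^+)$ and the expected average gap of the cloud.

**Step 3 (moving the objective).** Let $P'$ be the objective of any round in this epoch, or of the first round of the next. Let $u'$ be its minimizer. The function $P'-P$ is $\omega$-Lipschitz, so $\|u'-u\|\le\omega/\mu$. For every $\theta\in\Theta$,
$$P'(\theta)-P'(u')\le P(\theta)-P(u)+\omega\|\theta-u\|+\omega^2/\mu.\tag{14}$$
Changing the reference therefore turns a potential $\Phi$ into at most
$$\Phi+C\omega\sqrt{\Phi/\mu}+C\omega^2/\mu\le(1+\alpha/4)\Phi+C\omega^2/(\alpha\mu).$$
Because $\omega=25\alpha\lambda$, combining this with (13) gives
$$\mathbb E\Phi_{k+1}\le(1-\alpha/4)\,\mathbb E\Phi_k+C\alpha\lambda^2/\mu,\qquad\Phi_1\le CG^2/\mu .$$
By (13) and (14), every round of epoch $k$ has expected gap $O(\mathbb E\Phi_k+\lambda^2/\mu)$. Hence
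$$\mathrm{Reg}_T\lesssim\frac{T\lambda^2}\mu+\frac{\sigma G^2}{\alpha\mu}.$$
The second term does not depend on $T$, which proves the upper bound.

**Step 4 (baseline lower bounds).** It suffices to treat each of the five terms of $\lambda$ separately. The losses $\pm\delta_0\theta$, with all answers equal to $0$, give an average gap of at least $\delta_0^2/(2\mu)$.

Next take $f_t(\theta)=G\xi_t\theta$ with $\xi_t\in\{\pm1\}$, and divide time into blocks of length $H$. At position $s$ of a block, let $G\xi_t$ have mean $\pm a_s$, where $a_s=\nu\min\{s,H-s\}$. Each block has an independent uniform sign. The drift is at most $\nu$.

At any point, the gaps under the two signs sum to at least $a_s^2/\mu$. The average gap is therefore at least $a_s^2/(4\mu)$ whenever the two transcripts have total variation at most $\frac12$.

- With $H=2\sigma$, the first $\sigma$ rounds of a block have no information about its sign. This gives $\Omega(\nu^2\sigma^2/\mu)$ per round.
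- With $H=\lfloor\frac12(G/\nu)^{2/3}\rfloor$, the divergence over a block is at most $H^3\nu^2/G^2\le\frac18$. This gives $\Omega((\nu G^2)^{2/3}/\mu)$ per round. If $H<2$, this term is already dominated by the previous one.

**Step 5 (amplification lower bounds).** If $r+1>\sigma$, the budget term is at most $(\nu G^2)^{1/3}$. Otherwise, use Section A.3 with $n=m$ and
$$K=\Big\lfloor\min\Big\{\Big(\frac{G^2}{150\,\nu^2\sigma^2n}\Big)^{1/3},\ \frac1{65}\sqrt{\frac L{768\,n\mu}}\Big\}\Big\rfloor .$$
If $K<2$, the budget term is $O(\nu\sigma)$ and Step 4 applies. Assume $K\ge2$, put $H=K\sigma$, and use $\lceil T/H\rceil$ stages. At position $s$ of a stage, set
$$b_t=\nu\sqrt n\,\min\{s,H-s\},\qquad b=\frac{\nu\sqrt n\,H}2,\qquad\gamma=\frac b{32kn\mu}.$$

The vector $\frac1n\sum_ev_0^{\pi,e}$ has norm $n^{-1/2}$, and $b_t=0$ at the end of each stage. The drift is thus at most $\nu$. The first bound on $K$ gives $3b\sqrt k\le G$. The second gives $\tau\ge2b\sqrt k/L\ge\nu\sigma/L$, so (11) holds.

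By (10) with $a=b_t/(2n\mu)$, we have $\min_\Theta P_t\le-b_t^2/(4n\mu)$. On $\mathcal G$, adding the ridge term to (12) and minimizing over $\|\theta_t\|$ gives
$$P_t(\theta_t)\ge-\frac{b\,b_t}{16n\mu}-\frac{b_t^2}{128n\mu}.$$
At least a third of the rounds in each complete stage have $b_t\ge b/2$. Each such round has gap at least
$$\frac{b_t^2}{n\mu}\Big(\frac14-\frac18-\frac1{128}\Big)\ge\frac{\nu^2H^2}{144\,\mu}.$$
Since $\nu H\gtrsim\mathcal A_{\rm dr}(G/\sqrt m,L/m)$, this proves the budget term for $T\ge H$.

For the accuracy term, repeat the construction with $n=1$ and $G$ replaced by $\delta$, and let all re-solves return $0$. ∎

### A.6 Proof of Proposition 1

Each construction draws its losses from a known finite family $\mathcal F$ of smooth Lipschitz functions. We split each loss between the two levels using a random mask.

**Step 1 (the bilevel problem).** In each round, draw independent coefficients $\zeta_f$, for $f\in\mathcal F$, uniformly from $\{1,\dots,\Lambda\}$. Put $Z_t=\sum_f\zeta_ff$ and
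$$\chi_t(\theta)=\frac{f_t(\theta)+Z_t(\theta)}{1+\|\theta\|^2},\qquad H_t(\theta,a)=\tfrac12\|\theta\|^2+\tfrac12a^2+\varepsilon\,\chi_t(\theta)\sin a .$$
Each possible $\chi_t$ is bounded and has a bounded, Lipschitz gradient. There are finitely many possibilities. A single small $\varepsilon>0$ therefore makes every $H_t$ both $\frac12$-strongly convex and $\frac32$-smooth. Its conjugate $H_t^*$ is then also smooth and strongly convex.

For $w\in\mathbb R^{p+1}$, define
$$\mathcal L_{\rm model}(w;\theta)=H_t^*(w)-\langle(\theta,0),w\rangle,\qquad
\mathcal L_{\rm true}(w;\theta)=\frac{(1+\|\theta\|^2)\,w_{p+1}}\varepsilon-Z_t(\theta).$$
Then $w^*(\theta)=\nabla H_t(\theta,0)=(\theta,\varepsilon\chi_t(\theta))$, and the composite loss is exactly $f_t$.

Seeing $w^*$ on a set amounts to seeing $f_t+Z_t$ there. Receiving the outer loss amounts to receiving $Z_t$. The inner Hessian at $w^*(\theta)$ is determined by $\nabla\chi_t(\theta)$, and the cross-partial is constant. Adjoints and frozen re-evaluations are therefore computable from these observations.

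**Step 2 (simulation).** A learner with an ordinary cache can simulate the enlarged model. Let $\mathcal U_t$ be the union of the cached balls of round $t$.

In round $t$, the simulator draws an independent mask and displays its restriction $Y$ to $\mathcal U_t$. Adding $f_t$ to a mask shifts one coefficient by one. The law of $Y$ is thus within total variation $1/\Lambda$ of the true display.

When the record arrives, the simulator knows $f_t$ on $\mathcal U_t$. It draws the coefficients of $Z_t$ uniformly subject to $Z_t=Y-f_t$ on $\mathcal U_t$, and continues arbitrarily if this is impossible. This is their true conditional law. It answers later exact re-solves by adding $Z_t$ to its own answers.

The simulated and true transcripts differ by at most $T/\Lambda$ in total variation. The regret is bounded independently of $\Lambda$, so taking $\Lambda$ large transfers each lower bound with a loss of at most a factor of two. ∎
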